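\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{{\bf I}}
\newcommand{\cF}{{\cal F}}
\newcommand{\hth}{\hat\theta}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Consistency of Truncated Recursive Least Squares Procedures in Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recursive least squares is strongly consistent in an autoregression of any order, whatever the characteristic roots. We ask whether this remains true when the procedure is truncated to a set that contains the true parameter in its interior. If the model is non-explosive and its unit roots are simple, every bounded convex truncation of this kind is harmless. For balls centred at the origin we determine exactly the models in which truncation can be made safe. In particular, a repeated unit root, or an explosive root together with a root of another modulus, makes the procedure inconsistent for every fixed radius, however large, and for every slowly expanding one. In explosive models we also find the critical rate of expansion.
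\end{abstract}

\section{Introduction}

This paper takes up a question that arises from the theory of truncated stochastic approximation (SA) developed in Sharia (2014) and Sharia and Zhong (2016, 2017). We first recall the setting.

The procedure of Robbins and Monro (1951) locates a root $z^0$ of a function $R$ from noisy measurements. If $z^0$ is known to lie in closed convex sets $U_t$, it is natural to use
$$
Z_t=\Phi_{U_t}\big(Z_{t-1}+\gamma_t[R(Z_{t-1})+\varepsilon_t]\big),\qquad t=1,2,\dots,
$$
where $\Phi_U(z)$ is the point of $U$ nearest to $z$. Fixed and expanding truncations have long been used to stabilise such recursions (see, e.g., Fabian (1978) and Chen and Zhu (1986)). For scalar step-sizes the justification is simple: truncation never increases the distance to $z^0$.

Efficient estimation, however, calls for matrix step-sizes. Consider the AR($m$) model
\begin{equation}\label{AR}
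X_t=\theta^Tx_t+\xi_t,\qquad x_t=(X_{t-1},\dots,X_{t-m})^T .
\end{equation}
The basic member of the class of truncated estimators proposed for this model in Section 5.3 of Sharia and Zhong (2016) is the truncated recursive least squares procedure
\begin{equation}\label{TLS}
Z_t=\Phi_{U_t}\Big(Z_{t-1}+I_t^{-1}x_t\,[X_t-x_t^TZ_{t-1}]\Big),\qquad I_t=I_{t-1}+x_tx_t^T .
\end{equation}
Without truncations, it is strongly consistent for every $\theta\in\R^m$, by the theorem of Lai and Wei (1983). Our question is the following. \emph{For which $\theta$ does consistency survive the use of correct information, such as $\|\theta\|<r$, through truncation?}

The difficulty is that $\Phi_U$ can increase the natural Lyapunov function $(z-\theta)^TI_t(z-\theta)$. Sharia and Zhong (2016) exclude this by assumption (their condition (V1)). They verify the assumption for balls whose radius is at least $\cond(I_t)^{1/2}$ times the distance from the centre to $\theta$, and their results for autoregressions concern the untruncated procedure. Sharia and Zhong (2017) assume that truncations eventually stop. But $\cond(I_t)$ is unbounded in most non-stationary models.

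It is well known that a matrix step and a Euclidean projection need not work well together; see Gafni and Bertsekas (1984) for constrained optimisation. The usual remedy is to project in the metric of $I_t$, as in Goodwin and Sin (1984) and Hazan et al.\ (2007). Recent work modifies the algorithm so that this costly projection is needed rarely or never (Wang et al.\ (2025), arXiv:2612.36679), or analyses least squares for quasi-stationary signals without projection (Liu et al.\ (2025)). Al-Ghattas (2026) shows that tightening a correct constraint can raise the risk of a non-recursive estimator. We know of no earlier result on \eqref{TLS} itself, with bounded or slowly expanding sets, when $\cond(I_t)$ is unbounded.

The answer depends on the polynomial $\pi(z)=z^m-\theta_1z^{m-1}-\dots-\theta_m$. For balls centred at the origin, of radius $r_t>\|\theta\|$, it is as follows. Here ``yes'' means strongly consistent, and ``no'' means inconsistent with positive probability from every starting value.

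\begin{center}\small
\begin{tabular}{l|c|c}
roots of $\pi$ & $r_t=r$ & $r_t\uparrow\infty$, $r_t=t^{o(1)}$\\ \hline
all in $|z|\le1$, those on $|z|=1$ simple & yes, for every $r$ & yes\\
simple, of one modulus $\rho>1$, $\pi$ irreducible over $\R$ & yes, for large $r$ & yes\\
simple, of one modulus $\rho>1$, $\pi$ reducible over $\R$ & no, for every $r$ & yes\\
any other configuration & no, for every $r$ & no
\end{tabular}
\end{center}

In the first row the ball can be replaced by arbitrary moving convex sets that stay bounded and contain a fixed neighbourhood of $\theta$. The last row includes $X_t=2X_{t-1}-X_{t-2}+\xi_t$.

The failure has a simple cause. A prediction error produces a very long step in a direction about which the data say little. Truncation then shrinks all coordinates, including the one that had been estimated very accurately. This produces a new large prediction error, and the cycle can repeat for ever.

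Section 3 contains criteria for arbitrary data. They are applied to \eqref{AR} in Section 4 and illustrated in Section 5. The required properties of autoregressions are proved in the Appendix.

\section{Main objects and notation}

The vector $x_1$, the starting value $Z_0$ and the positive definite matrix $I_0$ are arbitrary and non-random. We always assume (A1) below, and we say so when (A2) is needed.
\begin{description}
\item[(A1)] The $\xi_t$ are i.i.d., $E\xi_t=0$, $E\xi_t^2=\sigma^2>0$ and $E\xi_t^4<\infty$.
\item[(A2)] $\xi_t$ has a bounded and everywhere positive density.
\end{description}
Let $\cF_t=\sigma(\xi_1,\dots,\xi_t)$, let $e=(1,0,\dots,0)^T$, and let $A$ be the companion matrix of $\pi$, so that $x_{t+1}=Ax_t+\xi_te$. The vector $e$ is cyclic for $A$, that is, $e,Ae,\dots,A^{m-1}e$ is a basis. Two configurations of roots will be distinguished.
\begin{description}
\item[(S)] All roots of $\pi$ lie in $|z|\le1$, and those on $|z|=1$ are simple.
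\item[(C)] All roots of $\pi$ are simple and have the same modulus $\rho>1$.
\end{description}

We write $\Id$ for the identity matrix, $\|\cdot\|$ for the Euclidean and operator norms, $\cond(Q)=\|Q\|\|Q^{-1}\|$, and $S(\alpha,r)$ for the closed ball with centre $\alpha$ and radius $r$. Put
$$
\|z\|_t=(z^TI_tz)^{1/2},\qquad \nu_t=\|I_t\|^{1/2},\qquad \mu_t=\|I_t^{-1}\|^{-1/2},\qquad \chi_t=\nu_t/\mu_t,
$$
$$
g_t=I_t^{-1}x_t,\qquad d_t=X_t-x_t^TZ_{t-1},\qquad Z_t^-=Z_{t-1}+d_tg_t,\qquad w_t=\|(\xi_{t-1},\dots,\xi_{t-m})\| .
$$
Thus $Z_t=\Phi_{U_t}(Z_t^-)$. Let $\hth_t$ be the untruncated procedure with $\hth_0=Z_0$. Lai and Wei (1983) proved, under conditions weaker than (A1) and for every $\theta$, that the ordinary least squares estimator $\tilde\theta_t$ tends to $\theta$ and that $\liminf t^{-1}\lambda_{\min}(\sum_{s\le t}x_sx_s^T)>0$, almost surely. Since $\hth_t-\tilde\theta_t=I_t^{-1}I_0(Z_0-\tilde\theta_t)$ and $\xi_t=o(t^{1/4})$, it follows that
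\begin{equation}\label{LW}
\hth_t\to\theta,\qquad \mu_t\to\infty,\qquad w_t/\mu_{t-1}\to0 .
\end{equation}

From $I_tZ_t^-=I_{t-1}Z_{t-1}+x_tX_t$ and the same identity for $\hth_t$, we get
\begin{equation}\label{free}
Z_t^--\hth_t=I_t^{-1}I_{t-1}(Z_{t-1}-\hth_{t-1}).
\end{equation}
We say that the procedure {\bf settles} if $Z_t=Z_t^-$ for all large $t$. In that case $I_t(Z_t-\hth_t)$ is eventually constant, so $Z_t\to\theta$. If $U_t=S(0,r_t)$ with $\inf r_t>\|\theta\|$ and the procedure does not settle, then $\|Z_t\|=r_t$ infinitely often, so $Z_t\not\to\theta$.

\medskip\noindent{\bf Convention.} Relations between random variables hold almost surely, and ``eventually'' means for all $t$ beyond a finite random time. We write $a_t\lesssim b_t$ if $|a_t|\le t^{o(1)}b_t$. The letters $c,C$ denote positive non-random constants that may change from line to line. They do not depend on time or on the truncation sets.

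\section{Convergence and divergence}

In this section $(X_t)$ is an arbitrary real sequence, and $\xi_t$ stands for $X_t-\theta^Tx_t$.

\begin{lemma}\label{window}
Suppose that $\hth_t\to\theta$ and that, for some $\delta,R>0$, the closed convex sets $U_t$ satisfy
\begin{equation}\label{U}
S(\theta,\delta)\subset U_t\subset S(\theta,R)\quad\mbox{for all large $t$.}
\end{equation}
Suppose also that there is $M$ such that, for every integer $L\ge2$ and every $\eta>0$, there are arbitrarily large $n$ with
\begin{description}
\item[(P1)] $\|(t/n)I_t^{-1}I_n-\Id\|\le\eta$ for $n\le t\le Ln$;
\item[(P2)] $\|I_t^{-1}I_{Ln}\|\le M$ for $t\ge Ln$.
\end{description}
Then the procedure settles.
\end{lemma}
{\bf Proof.} Put $D_t=Z_t-\hth_t$, $D_t^-=Z_t^--\hth_t$ and $K_t=U_t-\hth_t$. Then $D_t=\Phi_{K_t}(D_t^-)$, and $S(0,\delta/2)\subset K_t\subset S(0,2R)$ for large $t$. The vector $q=D_t^--D_t$ satisfies $(z-D_t)^Tq\le0$ for all $z\in K_t$. Hence $D_t^Tq\ge\delta\|q\|/2$, an inequality familiar from reflection in convex domains (Tanaka (1979)).

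Take $L\ge8MR/\delta$, and let $H_t=(n/t)I_n^{-1}I_t$. Take $\eta$ so small that (P1) gives $\|H_t^TH_t-\Id\|\le\delta/(4R)$ and $\|H_t^{-1}\|\le2$. For large $n$ and $n<t\le Ln$,
$$
\|H_tD_t^-\|^2-\|H_tD_t\|^2\ge2D_t^TH_t^TH_tq\ge2\Big(\frac\delta2-2R\cdot\frac{\delta}{4R}\Big)\|q\|=0 .
$$
By \eqref{free}, $H_tD_t^-=\frac{t-1}{t}H_{t-1}D_{t-1}$. Therefore $\|H_{Ln}D_{Ln}\|\le\|D_n\|/L$ and $\|D_{Ln}\|\le4R/L$. By (P2), $\|I_t^{-1}I_{Ln}D_{Ln}\|\le\delta/2$ for all $t\ge Ln$. By \eqref{free} and induction, no truncation occurs after time $Ln$. \eop

For the rest of this section $U_t=S(0,r_t)$. Then $Z_t=\lambda_tZ_t^-$ with $0<\lambda_t\le1$, and \eqref{free} shows that $Y_t=I_t(\hth_t-Z_t)$ satisfies
\begin{equation}\label{Y}
Y_t=\lambda_tY_{t-1}+(1-\lambda_t)I_t\hth_t,\qquad Y_0=0 .
\end{equation}

\begin{lemma}\label{balls}
Suppose that $\hth_t\to\theta$ and $\mu_t\to\infty$. The procedure settles under either of the following conditions:
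\begin{description}
\item[(B1)] $\liminf r_t/\chi_t>2\|\theta\|$;
\item[(B2)] $r_t\to\infty$, and for some $M$ there are arbitrarily large $N$ such that $\|I_t^{-1}I_s\|\le M$ whenever $s\le N\le t$.
\end{description}
\end{lemma}
{\bf Proof.} By \eqref{Y}, $Y_t$ lies in the convex hull of $0$ and the points $I_s\hth_s$, $s\le t$. Also $Z_t^-=\hth_t-I_t^{-1}Y_{t-1}$. For $s\le t$ the matrix $I_t^{-1/2}I_sI_t^{-1/2}$ has norm at most one, so $\|I_t^{-1}I_s\|\le\chi_t$. For fixed $s$ we have $I_t^{-1}I_s\to0$. Hence $\|Z_t^-\|\le(2\|\theta\|+o(1))\chi_t$, which proves the claim under (B1).

Under (B2), choose $N$ so that $r_t>(1+M)\sup_s\|\hth_s\|$ for $t>N$. By induction, $\lambda_t=1$ and $Y_t=Y_N$ for all $t>N$. \eop

We turn to criteria for divergence. Let $r_t$ be non-decreasing and $t>m$. Since $x_t=\sum_i\theta_ix_{t-i}+(\xi_{t-1},\dots,\xi_{t-m})^T$,
\begin{equation}\label{xz}
|x_t^Tz|\le\|\theta\|\,\|z\|_{t-1}+w_t\|z\|,\qquad z\in\R^m .
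\end{equation}
The vector $\lambda_td_tg_t=Z_t-\lambda_tZ_{t-1}$ has length at most $2r_t$, and $\|g_t\|_t\le1$. Hence
\begin{equation}\label{step}
\lambda_t\le\frac{2r_t}{\|g_t\|\,|d_t|},\qquad \|Z_t\|_t\le\lambda_t\|Z_{t-1}\|_t+\frac{2r_t}{\|g_t\|}.
\end{equation}

\begin{lemma}\label{trapE}
Let $K\ge1+\|\theta\|$, $\epsilon=\frac12(2K)^{-m-1}$ and $\tau>m$, and let $n_t>0$ be non-decreasing. Suppose that
\begin{description}
\item[(E1)] any $m$ consecutive integers greater than $\tau$ include a $t$ with $|X_t|\ge n_t/K$;
\item[(E2)] $r_t(w_t+2/\|g_t\|)\le\epsilon n_t$ for $t>\tau$;
\item[(E3)] $\|Z_\tau\|_\tau\le2\epsilon n_\tau$.
\end{description}
Then the procedure does not settle.
\end{lemma}
{\bf Proof.} Put $v_t=\|Z_t\|_t/n_t$. By \eqref{xz}, $\|Z_{t-1}\|_t\le K\|Z_{t-1}\|_{t-1}+r_tw_t$. By \eqref{step} and (E2), both $\|Z_{t-1}\|_t/n_t$ and $v_t$ are therefore at most $Kv_{t-1}+\epsilon$.

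Suppose that $v_s\le2\epsilon$ for some $s\ge\tau$, and choose $t\in(s,s+m]$ as in (E1). Iterating the last bound gives
$$
|x_t^TZ_{t-1}|\le\|Z_{t-1}\|_t\le2\epsilon(2K)^mn_t=n_t/(2K).
$$
So $|d_t|\ge n_t/(2K)$, and \eqref{step} yields $\lambda_t\le2K\epsilon<1$ and $v_t\le2\epsilon$. The argument can now be repeated from $t$. \eop

With unit roots a single step is too short for this argument. The next lemma works on long intervals instead. It will be applied to two linear functionals $F_t,G_t$ of $Y_t$.

\begin{lemma}\label{trapU}
Let $k\ge2$ and $\varphi_t=t^{o(1)}$. Let $a_t\ge0$ be non-decreasing and $b_t$ complex, with
\begin{description}
\item[(W1)] $a_t=t^{2k+o(1)}$, \ $b_t\lesssim t^{2k-1}$ \ and \ $a_{t+1}-a_t-2\re b_t\lesssim t^{2k-2}$.
\end{description}
There is $n_0$, depending only on these sequences, with the following property. Suppose that $n\ge n_0$ and that $\lambda_t\in(0,1]$ and complex numbers $F_t,G_t$ satisfy
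\begin{description}
\item[(W2)] $F_t=\lambda_tF_{t-1}+(1-\lambda_t)a_t^*$ and $G_t=\lambda_tG_{t-1}+(1-\lambda_t)b_t^*$ for $t>n$, where $|a_t^*-a_t|\le\varphi_tt^{2k-1}$ and $|b_t^*-b_t|\le\varphi_tt^{2k-3/2}$;
\item[(W3)] $|G_t-(b_t/a_t)F_t|\le\varphi_tt^{2k-3/2}$ for $t\ge n$;
\item[(W4)] $\re F_n\ge a_n/4$.
\end{description}
Then $\lambda_t<1$ infinitely often.
\end{lemma}
{\bf Proof.} Put $\delta=1/(32k)$, $N=\lceil n^{1+\delta}\rceil$ and $\Lambda_t=\prod_{n<s\le t}\lambda_s$. We claim that, for large $n$,
\begin{equation}\label{claim}
\re F_n\ge n^{2k(1-\delta)}\quad\mbox{implies}\quad\Lambda_N<1/2 .
\end{equation}
This suffices. Indeed, (W4) gives the hypothesis of \eqref{claim}. Since $\re a_t^*\ge a_n/2$ for $t>n$, its conclusion and (W2) give $\re F_N\ge a_n/4\ge N^{2k(1-\delta)}$. So \eqref{claim} can be applied again from $N$, and so on.

Suppose that $\re F_n\ge n^{2k(1-\delta)}$ and $\Lambda_N\ge1/2$. The numbers $p_t=\Lambda_t^{-1}-\Lambda_{t-1}^{-1}$, $n<t\le N$, are non-negative and have sum at most one. By (W2), $F_t/\Lambda_t=F_n+\sum_{n<s\le t}p_sa_s^*$, and similarly for $G_t$. For $n\le t\le N$ put
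$$
\tilde F_t=F_n+\sum_{n<s\le t}p_sa_s,\qquad \tilde G_t=G_n+\sum_{n<s\le t}p_sb_s,\qquad \beta_t=\frac{b_t}{a_t},\qquad\gamma_t=\frac{\tilde G_t}{\tilde F_t}.
$$
We have $|\tilde F_t|\ge n^{2k(1-\delta)}$ and $\beta_t\lesssim t^{-1}$. By (W2) and (W3), $\tilde G_t-\beta_t\tilde F_t\lesssim N^{2k-3/2}$. Hence $\gamma_t-\beta_t\lesssim n^{-3/2+4k\delta}$. The definitions give the identity
$$
\gamma_t-\gamma_{t-1}=\frac{p_ta_t}{\tilde F_{t-1}}\,(\beta_t-\gamma_t),
$$
and $a_t/\tilde F_{t-1}\lesssim n^{4k\delta}$. Summing, we get $\beta_t-\beta_N\lesssim n^{-3/2+8k\delta}=n^{-5/4}$. As $\beta_N\lesssim n^{-1-\delta}$, it follows that $\beta_t\lesssim n^{-1-\delta}$ throughout $[n,N]$. With $N'=\lceil n^{1+\delta/2}\rceil$, (W1) now gives
$$
\log\frac{a_{N'}}{a_n}\le\sum_{n\le t<N'}\frac{a_{t+1}-a_t}{a_t}\lesssim n^{-\delta/2}.
$$
But the left-hand side is $(k\delta+o(1))\log n$. All the $o(1)$ terms depend only on $(a_t)$, $(b_t)$ and $(\varphi_t)$, so this is a contradiction for $n\ge n_0$. \eop

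\section{Truncations in autoregressive models}

\begin{theorem}\label{TS}
Suppose that (S) holds. With probability one the procedure \eqref{TLS} settles, and $Z_t\to\theta$, simultaneously for
\begin{description}
\item[(a)] all sequences of closed convex sets that satisfy \eqref{U} for some $\delta,R>0$;
\item[(b)] all sequences $U_t=S(0,r_t)$ with $r_t\to\infty$.
\end{description}
\end{theorem}
{\bf Proof.} Proposition \ref{simple} in the Appendix gives (P1) and (P2), and also the matrix condition in (B2) with $M^2$ in place of $M$. Apply \eqref{LW} and Lemmas \ref{window} and \ref{balls}. \eop

\begin{remark}{\rm
The exceptional null set does not depend on $(U_t)$. The sets may therefore be chosen from the data in any way. No monotonicity of a Lyapunov function is assumed, and $\cond(I_t)\to\infty$ whenever unit and stable roots are both present.
}\end{remark}

\begin{theorem}\label{TB}
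Suppose that (A2) holds. Let $U_t=S(0,r_t)$, where $r_t$ is non-random and non-decreasing, $r_1>\|\theta\|$ and $r_t=t^{o(1)}$. Put $r_\infty=\lim r_t$.
\begin{description}
\item[(a)] If (C) holds and $r_\infty=\infty$, the procedure settles almost surely. If (C) holds and $\pi$ is irreducible over $\R$, the same is true whenever $r_\infty$ exceeds a finite constant $r^*(\theta)$.
\item[(b)] If (C) holds, $\pi$ is reducible over $\R$ and $r_\infty<\infty$, then with positive probability the procedure does not settle.
\item[(c)] If neither (S) nor (C) holds, then with positive probability the procedure does not settle.
\end{description}
In cases (b) and (c), $P(\limsup\|Z_t\|=r_\infty)>0$, and $Z_t$ is not consistent almost surely.
\end{theorem}
{\bf Proof.} \emph{Step 1: the condition number.} Suppose that all roots lie outside the unit circle, and let ${\cal A}$ be the algebra of real polynomials in $A$. By Proposition \ref{expl}, eventually
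$$
c\,\cond(A^{t-1}Q)\le\chi_t\le C\cond(A^{t-1}Q),
$$
where $Q$ has an everywhere positive density on ${\cal A}$.

Under (C), $\cond(A^t)$ is bounded, so $c\,\cond(Q)\le\chi_t\le C\cond(Q)$ eventually. If $\pi$ is irreducible, then ${\cal A}$ is a field, and $\cond$ is bounded on ${\cal A}\setminus\{0\}$ by compactness of the unit sphere. Part (a) now follows from (B1). If $\pi$ is reducible, then ${\cal A}$ contains a non-zero singular matrix, so $\cond(Q)$ exceeds any given number with positive probability.

If (C) fails, then $A$ has eigenvalues of different moduli or a non-trivial Jordan block. So $\cond(A^t)\ge ct$ and $\liminf\chi_t/t>0$. Thus, in (b) and in the purely explosive case of (c), for every constant $C$,
\begin{equation}\label{big}
P\big((2+r_t)^C\le\chi_t\mbox{ eventually}\big)>0 .
\end{equation}

To prove (b) and (c), we take a typical path and alter one or two observations at a late time $\tau$, leaving all the other $X_t$ unchanged. Primes refer to the altered data. By Lemma \ref{change}, it is enough to find, for a set of paths of positive probability, a set of alterations of positive Lebesgue measure for which the procedure does not settle.

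\smallskip
\emph{Step 2: an explosive root.} We use Lemma \ref{trapE} with $n_t=\nu_t$, computed from the unaltered data. By Proposition \ref{expl}, $\|x_{t+1}\|\ge c\nu_{t+1}$ eventually. Hence (E1) holds for large $\tau$ with a non-random $K\ge1+\|\theta\|$. This fixes $\epsilon$. Replace $X_\tau$ by $X_\tau+h$, where
$$
|h|\le\ell=\frac{4r_\tau^2}{\epsilon\|g_\tau\|}.
$$
This leaves $I_\tau$, $g_\tau$ and $Z_{\tau-1}$ unchanged, and $x_t'=x_t$ for $t>\tau+m$. Moreover,
\begin{equation}\label{dist}
w_t'\le w_t+C\ell,\qquad \big|\,\|z\|_t'-\|z\|_t\big|\le\ell\|z\|\le(\ell/\mu_t)\|z\|_t .
\end{equation}

For $t>\tau$, the function $p(h)=g_t^T\operatorname{adj}(I_t')x_t'$ is a polynomial of degree at most $2m$. It satisfies $p(0)=\|g_t\|^2\det I_t$ and, by \eqref{dist},
$$
|p(h)|\le\|g_t\|\,\|g_t'\|\,(1+\ell/\mu_t)^{2m}\det I_t .
$$
By Lemma \ref{remez}, the set of $h\in[-\ell,\ell]$ with $|p(h)|\le s^{2m}p(0)$ has measure at most $8\ell s$. Take $s=1/(20(t-\tau)^2)$ and sum over $t$. Outside a set of measure less than $\ell$,
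\begin{equation}\label{gain}
\|g_t'\|\ge\|g_t\|\,\big[20(t-\tau)^2(1+\ell/\mu_t)\big]^{-2m}\quad\mbox{for all }t>\tau .
\end{equation}
The set of $h\in[-\ell,\ell]$ with $|d_\tau+h|\ge\ell/2$ has measure at least $\ell$. So both properties hold on a set of positive measure, and we take $h$ in this set. We show that, if $\tau$ is large,
\begin{equation}\label{E2}
r_t(w_t'+2/\|g_t'\|)\le\epsilon\nu_t\quad\mbox{for all }t\ge\tau .
\end{equation}

If some root lies in $|z|\le1$, then $\|g_t\|\ge t^{-5}$ eventually, by Proposition \ref{expl}. By \eqref{dist} and \eqref{gain}, the left-hand side of \eqref{E2} is at most $t^C$. Since $\nu_t$ grows exponentially, \eqref{E2} holds.

If all roots lie outside the unit circle, Proposition \ref{expl} gives $\|g_t\|\ge c/\mu_t$ and $\mu_t\ge c\rho_0^{\,t-\tau}\mu_\tau$ with $\rho_0>1$. So $\ell\le Cr_\tau^2\mu_\tau$. Given a small constant $\eta$, there is an integer $j$ with $m\le j\le C\log(2+r_\tau)$ such that $\ell/\mu_t\le\eta$ for $t>\tau+j$. For these $t$, \eqref{dist} and $\|I_t^{-1/2}x_t\|\le1$ give
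$$
\|g_t'-g_t\|\le\mu_t^{-1}\big\|(I_t^{-1/2}I_t'I_t^{-1/2})^{-1}-\Id\big\|\le C\eta/\mu_t\le\|g_t\|/2 .
$$
For $\tau<t\le\tau+j$, \eqref{gain} gives $\|g_t'\|\ge(2+r_\tau)^{-C}\|g_t\|$. Together with \eqref{LW}, this bounds the left-hand side of \eqref{E2} by $(2+r_t)^C\mu_t=(2+r_t)^C\nu_t/\chi_t$. So \eqref{E2} holds on the event in \eqref{big}, for a suitable $C$.

This verifies (E2). Finally, by \eqref{step}, the choice of $\ell$, and \eqref{E2} at $t=\tau$,
$$
\|Z_\tau'\|_\tau\le\frac{4r_\tau}{\|g_\tau\|\ell}\,r_\tau\nu_\tau+\epsilon\nu_\tau=2\epsilon\nu_\tau ,
$$
which is (E3). By Lemma \ref{trapE}, the altered procedure does not settle.

\smallskip
\emph{Step 3: no explosive root, and a repeated unit root.} Let $\omega$ be a unit root of maximal multiplicity $k\ge2$. In the notation of Lemma \ref{coord}, put $f=f_{\omega,k}$, $\tilde f=\bar\omega f_{\omega,k-1}$, $v=\bar v_{\omega,k}$, and
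$$
a_t=\sum_{s\le t}|u_s^{\omega,k}|^2,\qquad b_t=\bar\omega\sum_{s\le t}u_s^{\omega,k-1}\,\bar u_s^{\omega,k}.
$$
Summing $|u^{\omega,k}_{s+1}|^2=|\omega u_s^{\omega,k}+u_s^{\omega,k-1}|^2$ over $s\le t$ gives
$$
a_{t+1}-a_t=|u_1^{\omega,k}|^2+2\re b_t+\sum_{s\le t}|u_s^{\omega,k-1}|^2 .
$$
So (W1) follows from Lemma \ref{coord}.

Expand the real vector $x_s$ as $\sum\bar v_{\omega',j}\bar u_s^{\omega',j}$. The terms with $j<k$ or $|\omega'|<1$ are $\lesssim s^{k-3/2}$. The other terms with $\omega'\ne\omega$ are covered by Lemma \ref{coord}(b). With $R_t=I_t(\hth_t-\theta)=I_0(Z_0-\theta)+\sum_{s\le t}x_s\xi_s$, we obtain
\begin{equation}\label{rows}
\|f^TI_t-a_tv^T\|\lesssim t^{2k-1},\qquad\|\tilde f^TI_t-b_tv^T\|\lesssim t^{2k-3/2},\qquad\|R_t\|\lesssim t^{2k-3/2}.
\end{equation}
For the last bound we used $\sum_{s\le t}\|x_s\||\xi_s|\lesssim t^{k+1/2}$ and $k+1/2\le2k-3/2$.

Altering $X_\tau$ and $X_{\tau+1}$ by amounts $\lesssim\tau$ changes $I_t$ and $R_t$ by $\lesssim\tau^{k+1/2}$. So \eqref{rows} remains true for the altered data, uniformly in $t\ge\tau$, with the unaltered $a_t$ and $b_t$.

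The vector $v$ is an eigenvector of the companion matrix with eigenvalue $\bar\omega$. Its first coordinate $v_1$ is thus non-zero, and $v^T\theta=\bar\omega v_1\ne0$. For the altered data, put $F_t=f^TY_t'/v^T\theta$ and $G_t=\tilde f^TY_t'/v^T\theta$. Since $I_t'\hth_t'=I_t'\theta+R_t'$, \eqref{Y} and \eqref{rows} give (W2) for all $t>\tau$. Since $Y_t'=I_t'(\theta-Z_t')+R_t'$ and $\|Z_t'\|\lesssim1$,
\begin{equation}\label{FG}
F_t-a_tq_t\lesssim t^{2k-1},\qquad G_t-b_tq_t\lesssim t^{2k-3/2},\qquad\mbox{where }q_t=1-\frac{v^TZ_t'}{v^T\theta}.
\end{equation}
This gives (W3), and also $|F_\tau|\le Cr_\tau a_\tau$. Let $n=\tau+1$. By the recursion for $F_n$, condition (W4) holds for large $\tau$ provided that $\lambda_n'\le1/(r_n\log n)$. It remains to arrange this.

Let $\varsigma^2=e^TI_\tau^{-1}e$ and $y=\re f_{\omega,1}$. Then $y^Te=1$, so $1/\varsigma\le\|y\|_\tau\lesssim\tau$. Put $K=1+\|\theta\|$. By \eqref{xz} and \eqref{LW}, $x_n^TI_\tau^{-1}x_n\le K^2$ for large $\tau$. Add to $X_\tau$ any $h_1$ with $K+1\le h_1\varsigma\le K+2$. Then $x_n'=x_n+h_1e$, and
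$$
\|g_n'\|\ge e^Tg_n'=\frac{e^TI_\tau^{-1}x_n'}{1+x_n'^TI_\tau^{-1}x_n'}\ge\frac{\varsigma}{1+(2K+2)^2}=c_1\varsigma .
$$
Next add $h_2\in[-\ell,\ell]$ to $X_n$, where $\ell=4r_n^2\log n/(c_1\varsigma)$. Both $h_1$ and $\ell$ are $\lesssim\tau$. For each $h_1$, at least half of the values of $h_2$ give $|d_n'|\ge\ell/2$, and then $\lambda_n'\le1/(r_n\log n)$ by \eqref{step}. By Lemma \ref{trapU}, the altered procedure does not settle. \eop

Theorems \ref{TS} and \ref{TB} combine into the following characterisation. Recall that $\pi$ is irreducible over $\R$ exactly when $m=1$, or $m=2$ and the roots are not real.

\begin{corollary}\label{class}
Suppose that (A2) holds.
\begin{description}
\item[(a)] Truncation to $S(0,r)$ gives a strongly consistent procedure for some $r>\|\theta\|$, and then for all large $r$, if and only if (S) holds or $\pi$ is irreducible over $\R$.
\item[(b)] Let $\|\theta\|<r_t\uparrow\infty$ be non-random with $r_t=t^{o(1)}$. Truncation to $S(0,r_t)$ gives a strongly consistent procedure if and only if (S) or (C) holds.
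\end{description}
\end{corollary}

The proof of Theorem \ref{TB} uses an unusual observation to start the cycle of truncations. The next result shows that, once started late, the cycle persists with probability close to one. By the procedure \emph{restarted at $\tau$} we mean \eqref{TLS} with $Z_\tau$ reset to $0$ and $I_\tau$ retained. This is what happens if the first $\tau$ observations are used only to build up the step-size.

\begin{proposition}\label{restart}
Suppose that (A2) holds and $U_t=S(0,r_t)$, with $r_t>\|\theta\|$ non-decreasing. Let $\rho$ be the largest modulus of a root. In each of the following cases, almost surely, the procedure restarted at any sufficiently large $\tau$ does not settle:
\begin{description}
\item[(a)] neither (S) nor (C) holds, and $r_t=t^{o(1)}$;
\item[(b)] all roots lie in $|z|>1$, and $r_t=o(\cond(A^t))$;
\item[(c)] $\rho>1$, some root lies in $|z|\le1$, and $r_t=O(q^t)$ for some $q<\rho$.
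\end{description}
The rates in (b) and (c) are critical. In the models of (b), the procedure settles almost surely if $r_t/\cond(A^t)\to\infty$. In the models of (c), it does so if $r_t\ge q^t$ for some $q>\rho$. This holds with or without a restart.
\end{proposition}
{\bf Proof.} No alteration of the data is needed. In (b) and (c), condition (E3) is trivial, and (E1) holds as in Step 2 above. Condition (E2) follows from Proposition \ref{expl}, which in (b) shows that $\chi_t/\cond(A^t)$ is bounded above and below by positive random constants. These two cases include the explosive models in (a). For the remaining models in (a), $q_\tau=1$ in \eqref{FG}, so Lemma \ref{trapU} applies with $n=\tau$.

The converse statements follow from (B1), using $\chi_t\le\nu_t/\mu_0$ in (c). A restart amounts to taking $\lambda_\tau=0$, which does not affect the proof of Lemma \ref{balls}. \eop

\begin{remark}{\rm
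The sufficient condition of Sharia and Zhong (2016) for balls reads $r_t\ge\|\theta\|\chi_t$ in the present setting. By Proposition \ref{restart}(b), its order cannot be lowered in purely explosive models if late starts are allowed. We have not determined the critical rate of expansion for repeated unit roots, or the value of the probability in Theorem \ref{TB}.
}\end{remark}

\section{Special models and examples}

Throughout this section (A2) is assumed.

\subsection{Models of order two}

Let $m=2$, and let $\Delta$ be the closed triangle with vertices $(0,1)$, $(2,-1)$ and $(-2,-1)$. Its interior is the stationarity region.
\begin{itemize}
\item If $\theta\in\Delta\setminus\{(\pm2,-1)\}$, then (S) holds. Any compact convex set with $\theta$ in its interior may be used.
\item If $\theta\notin\Delta$ and $\theta_1^2+4\theta_2<0$, then all sufficiently large balls may be used.
\item If $\theta_1=0$ and $\theta_2>1$, then the roots are $\pm\sqrt{\theta_2}$. Every fixed ball fails, but radii that tend to infinity, however slowly, give consistency.
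\item For all other $\theta$, including the two vertices $(\pm2,-1)$, both fixed radii and radii $C\log(t+1)$ fail.
\end{itemize}

\subsection{Seasonal models}

The seasonal random walk $X_t=X_{t-12}+\xi_t$ has twelve simple unit roots and is covered by Theorem \ref{TS}. If a further ordinary difference is needed, then $\pi(z)=(z-1)(z^{12}-1)$ has a double root at $1$. Although $\|\theta\|=\sqrt3$, truncation to a ball of any fixed radius then destroys strong consistency.

\begin{remark}{\rm
The harm comes from feeding the truncated value back into the recursion. The estimator $\Phi_{U_t}(\hth_t)$ is strongly consistent for every $\theta$ whenever $\theta\in U_t$ eventually. If feedback is wanted, (B1) shows that the observable radii $r_t=\chi_t\log(t+1)$ are safe in every model.
}\end{remark}

\section{Appendix}

We use the standard decomposition of an autoregression according to its roots (cf.\ Chan and Wei (1988)). Let $\omega$ be a root of multiplicity $k_\omega$. For $1\le j\le k_\omega$, let $f_{\omega,j}$ be the vector of coefficients of $\pi(z)/(z-\omega)^j$ at $z^{m-1},\dots,z,1$. These vectors form a basis of $\mathbb C^m$; let $v_{\omega,j}$ be the dual basis. Put $u_t^{\omega,j}=f_{\omega,j}^Tx_t$ and $u_t^{\omega,0}=\xi_t$. Then
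$$
x_t=\sum_{\omega,j}v_{\omega,j}u_t^{\omega,j},\qquad u_{t+1}^{\omega,j}=\omega u_t^{\omega,j}+u_t^{\omega,j-1},\qquad Av_{\omega,k_\omega}=\omega v_{\omega,k_\omega},\qquad f_{\omega,1}^Te=1 .
$$

\begin{lemma}\label{coord} Let $i,j\ge1$.
\begin{description}
\item[(a)] If $|\omega|<1$, then $u_t^{\omega,j}=o(t^{1/4})$. If $|\omega|=1$, then $u_t^{\omega,j}\lesssim t^{j-1/2}$ and $\sum_{s\le t}u_s^{\omega,j}\xi_s\lesssim t^j$.
\item[(b)] If $\omega\ne\omega'$ are unit roots, then $\sum_{s\le t}u_s^{\omega,i}\bar u_s^{\omega',j}\lesssim t^{i+j-1}$.
\item[(c)] If $|\omega|=1$, there are $c,p>0$ such that, for all $s\ge0$, $q\ge1$ and large $n$,
$$
P\Big(\sum_{s<t\le s+qn}|u_t^{\omega,j}|^2<cn^{2j}\,\Big|\,\cF_s\Big)\le(1-p)^q .
$$
Moreover, $\sum_{s\le t}|u_s^{\omega,j}|^2=t^{2j+o(1)}$.
\end{description}
\end{lemma}
{\bf Proof.} (a) The first claim follows from $\xi_t=o(t^{1/4})$. The strong law for martingales gives $\sum_{s\le t}\omega^{-s}\xi_s\lesssim t^{1/2}$. This is the bound for $j=1$, and summation gives it for all $j$. The same strong law gives the last claim.

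(b) Denote the sum by $\Sigma^{i,j}$. Multiplying the two recursions and summing,
$$
(1-\omega\bar\omega')\Sigma^{i,j}=u_1^{\omega,i}\bar u_1^{\omega',j}-u_{t+1}^{\omega,i}\bar u_{t+1}^{\omega',j}+\omega\Sigma^{i,j-1}+\bar\omega'\Sigma^{i-1,j}+\Sigma^{i-1,j-1}.
$$
Every term on the right is $\lesssim t^{i+j-1}$, by (a) and $\Sigma^{0,0}=O(t)$.

(c) Given $\cF_s$, the variable $u_t^{\omega,j}$ is a constant plus $\sum_{s<l<t}\omega^{t-l-j}\binom{t-l-1}{j-1}\xi_l$. Hence $V=\sum_{s<t\le s+n}|u_t^{\omega,j}|^2$ has conditional mean at least $2cn^{2j}$ for large $n$. By (A1), the conditional fourth moment of $|u_t^{\omega,j}|$ is at most $C$ times the square of its conditional second moment. So $E(V^2|\cF_s)\le C[E(V|\cF_s)]^2$ by Minkowski's inequality. The Paley--Zygmund inequality gives the claim for $q=1$, and successive conditioning gives it for all $q$. For the last assertion take $q=\lfloor t^\epsilon\rfloor$ and $n=\lfloor t/q\rfloor$, and use the Borel--Cantelli lemma and (a). \eop

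\begin{proposition}\label{simple}
Suppose that (S) holds. There is a constant $M$ such that, almost surely, for every integer $L\ge2$ and every $\eta>0$, infinitely many $n$ satisfy (P1), (P2) and $\max_{s\le Ln}\|I_{Ln}^{-1}I_s\|\le M$.
\end{proposition}
{\bf Proof.} \emph{Step 1: the form of $I_t^{-1}I_s$.} Let $\omega_1,\dots,\omega_d$ be the unit roots and $u_{t,j}=u_t^{\omega_j,1}$. Collect the other coordinates in a vector $z_t$, so that $z_{t+1}=Bz_t+b\xi_t$, where $B$ has spectral radius less than one and $b$ is cyclic for $B$. Empty blocks are to be omitted below. Write $(u_t,z_t)=Tx_t$ and $J_t=TI_tT^*$, with blocks $J_t^{11},J_t^{12},J_t^{21},J_t^{22}$. The matrices $I_t^{-1}I_s$ and $J_t^{-1}J_s$ are conjugate by the fixed matrix $T^*$. Put
$$
\alpha_{t,j}=\sum_{s\le t}|u_{s,j}|^2,\qquad\alpha_t=\operatorname{diag}(\alpha_{t,j}),\qquad y_{t,j}=\bar\omega_j\sum_{s\le t}\bar u_{s,j}\xi_s+\frac{\sigma^2t}2 .
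$$
By Lemma \ref{coord}, $\alpha_{t,j}=t^{2+o(1)}$, $\|J_t^{11}-\alpha_t\|\lesssim t$ and $y_{t,j}\lesssim t$. By the ergodic theorem, $J_t^{22}/t$ tends to a positive definite constant matrix. Multiply the recursions for $z_s$ and $\bar u_{s,j}$ and sum. Since $z_{t+1}\bar u_{t+1,j}=o(t)$ and $\sum_{s\le t}z_s\xi_s=o(t)$, the $j$th column of $J_t^{21}$ is
\begin{equation}\label{col}
(\Id-\bar\omega_jB)^{-1}b\,\big(\sigma^2t/2+y_{t,j}\big)+o(t).
\end{equation}
Let $\Gamma_t=(J_t^{22})^{-1}J_t^{21}$, so that $\|\Gamma_t\|\lesssim1$. Then
$$
J_t=D_t\left[\begin{pmatrix}\Id&0\\ \Gamma_t&\Id\end{pmatrix}+E_t\right],\qquad D_t=\begin{pmatrix}\alpha_t&0\\0&J_t^{22}\end{pmatrix},\qquad\|E_t\|\lesssim t^{-1}.
$$
For large $s$, the norm $\|D_t^{-1}D_s\|$ is bounded for $t\ge s$, and is $\lesssim t^{-1/2}$ for $t\ge s^2$. Treating $t\le s^2$ and $t>s^2$ separately, we conclude that, as $s\to\infty$ and uniformly in $t\ge s$,
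\begin{equation}\label{prop}
J_t^{-1}J_s=\begin{pmatrix}\alpha_t^{-1}\alpha_s&0\\ (J_t^{22})^{-1}J_s^{21}-\Gamma_t\alpha_t^{-1}\alpha_s&\ (J_t^{22})^{-1}J_s^{22}\end{pmatrix}+o(1).
\end{equation}

\smallskip
\emph{Step 2: a favourable interval.} Fix $L$ and $\kappa\in(0,1/2)$, and put $N=Ln$. Let $\Omega_n\in\cF_N$ be the event that, for all $j$,
$$
\max_{t\le N}|y_{t,j}|<\kappa^2n,\qquad|u_{N+1,j}|^2<4\kappa^2n,\qquad|\alpha_{t,j}-\kappa^2nt|<\kappa^3nt\quad(n\le t\le N).
$$
The process $S_{t,j}=\omega_j^{1-t}u_{t,j}$ has increments $\omega_j^{-t}\xi_t$, and
$$
y_{t,j}=\sum_{s\le t}\bar S_{s,j}(S_{s+1,j}-S_{s,j})+\sigma^2t/2 .
$$
We use the functional central limit theorem and the convergence of stochastic integrals with respect to martingales of bounded variance (Chan and Wei (1988), Kurtz and Protter (1991)). They give, jointly in $j$ and as processes in $v\in[0,L]$,
$$
\big(n^{-1/2}S_{[nv]+1,j},\ n^{-1}y_{[nv],j},\ n^{-2}\alpha_{[nv],j}\big)\Longrightarrow\Big(W_j(v),\ \int_0^v\bar W_j\circ dW_j,\ \int_0^v|W_j|^2\Big).
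$$
Here $W_j$ is a Brownian motion with $E|W_j(v)|^2=\sigma^2v$, real if $\omega_j$ is real and standard complex up to scale otherwise. Conjugate roots give conjugate motions, and the motions are otherwise independent. The first integral is in the sense of Stratonovich.

By the support theorem of Stroock and Varadhan (1972), the limit charges every uniform neighbourhood of the triple obtained by substituting a piecewise smooth path for $W$. Take $W_j(v)=\min(v,\kappa)$ for all $j$. The first integral is then at most $\kappa^2/2$, and the second equals $\kappa^2v-2\kappa^3/3$ for $v\ge1$. So this path satisfies the strict inequalities that define $\Omega_n$. The limit is unchanged by conditioning on a fixed $\cF_l$. Hence there is $p_0=p_0(L,\kappa)>0$ such that
\begin{equation}\label{p0}
\liminf_nP(\Omega_n|\cF_l)\ge p_0\quad\mbox{for every }l .
\end{equation}
On $\Omega_n$, for $n\le t\le N$, we have $\alpha_t^{-1}\alpha_n=(n/t)(\Id+O(\kappa))$ and $(J_t^{22})^{-1}J_n^{22}=(n/t)(\Id+o(1))$. By \eqref{col}, $\Gamma_t$ is within $O(\kappa^2)+o(1)$ of a constant matrix. So \eqref{prop} gives $(t/n)J_t^{-1}J_n=\Id+O(\kappa)+o(1)$. This is (P1), if $\kappa$ is small and $n$ is large.

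\smallskip
\emph{Step 3: the future.} On $\Omega_n$ we have $\alpha_{N,j}\le N^2$, $|u_{N+1,j}|^2\le N$ and $|y_{N,j}|\le N$. Thus $E(|u_{s,j}|^2|\cF_N)\le Cs$ for $s>N$. By Doob's inequality, for large $K$ and $i\ge0$,
$$
P\Big(\max_{2^iN\le t\le2^{i+1}N}|y_{t,j}|/t>K2^{i/2}\,\Big|\,\cF_N\Big)\le CK^{-2}2^{-i}.
$$
By Lemma \ref{coord}(c) with $q=i\ge1$,
$$
P\big(\alpha_{2^iN,j}<c\,4^iN^2/i^2\,\big|\,\cF_N\big)\le(1-p)^i .
$$
Sum the first bound over $i\ge0$ and the second over $i\ge i_0$, with $K$ and $i_0$ large. For $t<2^{i_0}N$ use $\alpha_{N,j}\le\alpha_{t,j}$. We find $M_0$, independent of $L$, $\kappa$ and $n$, such that the event
$$
\Omega_n'=\Big\{\sup_{t\ge N}\max_j\Big(1+\frac{|y_{t,j}|}{t}\Big)\frac{\alpha_{N,j}}{\alpha_{t,j}}\le M_0\Big\}
$$
has $P(\Omega_n'|\cF_N)\ge1/2$ on $\Omega_n$, for large $n$.

On $\Omega_n\cap\Omega_n'$, formulas \eqref{col} and \eqref{prop} bound $\|J_t^{-1}J_N\|$ for $t\ge N$, and $\|J_N^{-1}J_s\|$ for large $s\le N$, by a constant independent of $L$ and $\kappa$. The finitely many remaining $s$ do not matter, because $J_N^{-1}\to0$.

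By \eqref{p0}, $\Omega_n\cap\Omega_n'$ occurs infinitely often with conditional probability at least $p_0/2$ given any $\cF_l$. By L\'evy's zero--one law, it does so almost surely. Let $L$ and $1/\kappa$ range over the integers. \eop

The normalisation in the next proof goes back to Anderson (1959) and Lai and Wei (1983). The additional point needed here is the lower bound on the gain at every step.

\begin{proposition}\label{expl}
Suppose that (A2) holds and the largest modulus of a root is $\rho>1$. Then $\nu_t^{1/t}\to\rho$, and $\|x_t\|\ge c\nu_t$ eventually. Moreover:
\begin{description}
\item[(a)] If all roots lie in $|z|>1$, there are a constant $\rho_0>1$ and a random matrix $Q$, with an everywhere positive density on ${\cal A}$, such that for all large $s\le t$,
$$
\|g_t\|\ge c/\mu_t,\qquad\mu_t\ge c\rho_0^{\,t-s}\mu_s,\qquad c\le\chi_t/\cond(A^{t-1}Q)\le C .
$$
\item[(b)] If some root lies in $|z|\le1$, then $\|g_t\|\ge t^{-5}$ eventually.
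\end{description}
\end{proposition}
{\bf Proof.} Suppose first that all roots lie in $|z|>1$. Then
$$
A^{1-t}x_t=x_1+\sum_{s<t}\xi_sA^{-s}e\longrightarrow\zeta .
$$
The limit has an everywhere positive density, because $A^{-1}e,\dots,A^{-m}e$ is a basis. The map $Q\mapsto Qe$ is a linear bijection from ${\cal A}$ to $\R^m$. So $\zeta=Qe$, where $Q$ has the stated density and is almost surely invertible. Put $Q_t=A^{t-1}Q$. Since ${\cal A}$ is commutative, $Q_t^{-1}x_{t-j}=A^{-j}Q^{-1}(A^{1-t+j}x_{t-j})$. By dominated convergence,
$$
Q_t^{-1}x_t\to e,\qquad Q_t^{-1}I_tQ_t^{-T}\to F=\sum_{j\ge0}A^{-j}ee^T(A^{-j})^T,
$$
and $F$ is positive definite. All norms on ${\cal A}$ are equivalent. Hence, eventually and up to non-random factors, $\|x_t\|$ and $\nu_t$ equal $\|Q_t\|$, and $1/\mu_t$ equals $\|Q_t^{-1}\|$. This proves all the claims in this case except the one about $g_t$.

We have $g_t=Q_t^{-T}(y+o(1))$ with $y=F^{-1}e$. We show that $y$ is cyclic for $A^T$. If it is not, there is a complex vector $v\ne0$ with $Av=\omega v$ and $v^Ty=0$. Then $z=F^{-1}v$ satisfies $e^Tz=0$. The identity $F=ee^T+A^{-1}FA^{-T}$ gives $v=A^{-1}FA^{-T}z$, that is, $A^{-T}z=\omega z$. So $z^TA^{-j}e=0$ for all $j$, and $z=0$, which is a contradiction. Therefore $P\mapsto\|P^Ty\|$ is a norm on ${\cal A}$, and $\|g_t\|\ge c\|Q_t^{-1}\|\ge c/\mu_t$ eventually.

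Now let some root $\omega$ lie in $|z|\le1$. The first paragraph applies to the component of $x_t$ in the $A$-invariant subspace of the explosive roots. The other component grows at most polynomially, by Lemma \ref{coord}. This proves the assertions about $\nu_t$ and $x_t$.

For (b), note that $I_{t-1}$ and $x_t-\xi_{t-1}e$ are $\cF_{t-2}$-measurable. As the density of $\xi_{t-1}$ is bounded, the Borel--Cantelli lemma gives $|e^TI_{t-1}^{-1}x_t|\ge t^{-2}e^TI_{t-1}^{-1}e$ eventually. Also $1/(e^TI_{t-1}^{-1}e)\le\|\re f_{\omega,1}\|_{t-1}^2\lesssim t^2$. Finally, $g_t=I_{t-1}^{-1}x_t/(1+x_t^TI_{t-1}^{-1}x_t)$, and the denominator is bounded by \eqref{xz} and \eqref{LW}. \eop

\begin{lemma}\label{change}
Suppose that (A2) holds. Let ${\cal G}$ be a Borel set of real sequences and let $j\ge1$. Denote by $X^{\tau,h}$ the sequence $X$ with $h\in\R^j$ added to $(X_\tau,\dots,X_{\tau+j-1})$. If, with positive probability, $\{h:X^{\tau,h}\in{\cal G}\}$ has positive Lebesgue measure for some $\tau$, then $P(X\in{\cal G})>0$.
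\end{lemma}
{\bf Proof.} For fixed $\tau$ and $h$, the alteration shifts finitely many innovations by constants. By (A2), the laws of $X^{\tau,h}$ and $X$ are equivalent. If $P(X\in{\cal G})=0$, then by Fubini's theorem $\{h:X^{\tau,h}\in{\cal G}\}$ is almost surely a null set for every $\tau$. \eop

\begin{lemma}[Remez inequality]\label{remez}
Let $p$ be a real polynomial of degree at most $n$, and let $E$ be a subset of positive measure of an interval $J$. Then $\sup_J|p|\le(4|J|/|E|)^n\sup_E|p|$.
\end{lemma}
{\bf Proof.} See Borwein and Erd\'elyi (1995), Section 5.1. \eop

\end{document}
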